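\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{asmp}{Model Assumptions}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cred}{\mathscr{C}}
\newcommand{\uPi}{\overline{\Pi}}

\title{How reliable can a probabilistic approximation of an inferential model be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In location models, the fiducial distribution belongs to the credal set of the likelihood-based inferential model and is free of false confidence on half-spaces. We ask whether any data-dependent probability, even a randomized one, can do both without invariance. For samples of size $n$ from a one-parameter natural exponential family with log-concave densities, the answer depends on the standard deviation as a function of the mean. If this function is not concave then, for large $n$, every selection from the credal set inflates some one-sided error rate, at some level, by a factor bounded away from 1. If it is concave, the best factor tends to 1. We find the exact limit of the best factor over levels above $e^{-n\tau}$, for each $\tau>0$. In these families a factor of 2 is always attainable, and for the beta model with known precision it cannot be improved at any sample size. Finally, for a normal mean vector, or a real location with a positive, strictly log-concave density, only the fiducial distribution has both properties.
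\end{abstract}

\section{Introduction}

The fiducial distribution of \citet{fisher1930} was built so that its quantiles are confidence limits. This reliability does not extend to every hypothesis, since data-dependent probabilities suffer from \emph{false confidence} \citep{balch2019}. Inferential models (IMs) avoid the problem by reporting a possibility measure or, equivalently, a credal set of probabilities. Many users will still want a single distribution, so it matters how much reliability one member of that set can retain.

\citet{martin2023} gave two positive answers for models invariant under a group. His Theorem~1 says that the fiducial distribution is a maximal member of the credal set of the likelihood-based IM. His Theorem~2 says that it has no false confidence on one-sided hypotheses defined by a homomorphism, such as half-lines for a location or scale parameter. For other models, he suggested taking a maximal member of the credal set as the definition of a fiducial distribution, and he expected the existing fiducial solutions to fall outside that set.

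The suggestion has since become a method. \citet{martin2025} describes the maximal members, notes that they are not unique, and shows that their credible sets have the right coverage when they are level sets of the IM's contour. \citet{martinpatel2026} treat discrete data and raise the question of quantile-based intervals for their approximation. When the IM is built from a fixed data-generating equation and an exact, data-independent auxiliary contour, the fiducial distribution is a maximal member without any invariance \citep{raner2026}; see also \citet{cui2022}. The likelihood-based IM need not be of that kind. Two related comparisons in exponential families are those of \citet{lindley1958}, between fiducial and Bayes distributions, and of \citet{barlev2026}, between equal-tailed, likelihood ratio and other p-values. These compare specified procedures. The lower bounds below apply to every way of choosing a member of the credal set.

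Our question is how far Martin's two theorems can be improved together. Following some background in Section~\ref{S:back}, Section~\ref{S:unique} shows that, in the location models named in the abstract, they leave no freedom: their conclusions characterize the fiducial distribution. Section~\ref{S:beyond} turns to one-parameter natural exponential families with log-concave densities, where Fisher's distribution is exactly calibrated on half-lines. Unless the standard deviation is concave in the mean, \emph{no} selection from the credal set shares this property in large samples, and we compute the smallest possible inflation of the error rate. Concavity makes the inflation vanish in the limit. We also give a non-invariant family in which Fisher's distribution lies in the credal set at every sample size. Section~\ref{S:worst} shows that the worst case over these families is exactly a doubling of the error rate, and that non-concavity forces an absolute error of order at least $1/n$.

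\section{Background}
\label{S:back}

\subsection{Problem setup}

Let $Z$ denote the sample together with any external randomization. Its distribution $\prob_\theta$ is indexed by $\theta\in\TT$, and $\Theta$ denotes the uncertain parameter. Let $X=X(Z)$ be a sufficient statistic with density $p_\theta$. Expectation given $X=x$ does not depend on $\theta$ and is written $\E(\cdot\mid x)$. In all the models below, the $\prob_\theta$ are mutually absolutely continuous.

\subsection{Inferential models}

With $R(x,\theta)=p_\theta(x)/\sup_\vartheta p_\vartheta(x)$, the IM has contour and possibility measure
\[
\pi_x(\theta)=\prob_\theta\{R(X,\theta)\le R(x,\theta)\},\qquad \uPi_x(A)=\sup_{\theta\in A}\pi_x(\theta).
\]
Its credal set $\cred(\uPi_x)$ consists of the probabilities $\Q\le\uPi_x$. Membership is equivalent to $\Q\{\pi_x(\Theta)\le\alpha\}\le\alpha$ for all $\alpha\in[0,1]$ \citep{couso2001}. A member is \emph{maximal} if equality holds for all $\alpha$.

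\begin{defn}
A \emph{selection} is a Markov kernel $z\mapsto\Q_z$ with $\Q_z\in\cred(\uPi_{X(z)})$ for all $z$.
\end{defn}

A selection may be randomized, may have atoms, and need not be monotone or continuous in the data.

\subsection{False confidence on half-lines}

A hypothesis $A$ is free of false confidence if $\prob_\theta\{\Q_Z(A)\le\alpha\}\le\alpha$ for all $\theta\in A$ and all $\alpha$. For scalar $\theta$, the smallest true closed half-lines have probabilities
\[
V_+(z,\theta)=\Q_z(\Theta\le\theta),\qquad V_-(z,\theta)=\Q_z(\Theta\ge\theta).
\]

\begin{defn}
The \emph{inflation factor} of $\Q$ above level $\alpha_0\in[0,1)$ is
\[
c(\Q;\alpha_0)=\sup_{\theta\in\TT}\ \sup_{\alpha_0<\alpha\le1}\ \max_{\pm}\ \frac{\prob_\theta\{V_\pm(Z,\theta)\le\alpha\}}{\alpha}\ \ge 1.
\]
We call $\Q$ \emph{calibrated} if $c(\Q;0)=1$, i.e., if all closed half-lines are free of false confidence.
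\end{defn}

For all but countably many $\theta$, the point $\theta$ is almost surely not an atom of $\Q_Z$, so that $V_++V_-=1$. For these $\theta$, calibration makes $V_+$ exactly uniform under $\prob_\theta$. This is the classical, one-sided meaning of ``confidence distribution'' \citep{schweder2016}, which differs from the use of that term in \citet{martin2025}.

In the scalar models below, Fisher's fiducial distribution $\F_x$ is given by
\[
\F_x(\Theta\le\theta)=G_+(x,\theta):=\prob_\theta(X\ge x),\qquad
\F_x(\Theta\ge\theta)=G_-(x,\theta):=\prob_\theta(X\le x).
\]
It is calibrated, because $G_\pm(X,\theta)$ are uniform under $\prob_\theta$.

\section{Uniqueness in location models}
\label{S:unique}

Suppose $X=\theta+H$, where $H$ has density $f$, so that $\F_x$ is the law of $x-H$. Membership in the credal set requires $\Q_z$ to be at least as concentrated as $\F_x$. Calibration requires the opposite, on average. The next lemma proves this by the Neyman--Pearson and Fubini reasoning familiar from \citet{pratt1961} and \citet{schweder2016}, with a weight that makes the average finite.

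\begin{lem}
\label{lem:loc}
Let $f$ be positive and strictly log-concave on $\RR$. Fix $f_0\in(0,\max f)$, put $\Lambda=\min(f,f_0)^{1/2}$, and choose $\delta>0$ with $|(\log f)'|>2\delta$ on $\{f<f_0\}$. Let $\eta>0$ be integrable, with $\log\eta$ being $\delta$-Lipschitz. If $\Q$ is any kernel such that $V_+(Z,\theta)$ is uniform under $\prob_\theta$ for almost all $\theta$, then
\begin{equation}
\label{eq:loc}
\int\eta(x)\,\E\Bigl\{\int\Lambda(x-\theta)\,(\Q_Z-\F_x)(d\theta)\Bigm|x\Bigr\}\,dx\le0.
\end{equation}
Equality implies that, for almost all $\theta$, $V_+=G_+$ almost surely on $\{f(X-\theta)<f_0\}$.
\end{lem}

\begin{proof}
Drop the subscript $+$, and take derivatives from the right. The function $\Lambda'$ is integrable, and $\Lambda(x-\vartheta)=\int_\vartheta^\infty\Lambda'(x-\theta)\,d\theta$. So the left side of \eqref{eq:loc} equals
\[
\int\E_\theta\Bigl\{\frac{\eta(\theta+H)\Lambda'(H)}{f(H)}\,(V-G)\Bigr\}\,d\theta.
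\]
Fix $\theta$. The fraction equals $\frac12\eta(\theta+H)f(H)^{-1/2}(\log f)'(H)$ where $f(H)<f_0$, and vanishes where $f(H)>f_0$. By the choice of $\delta$, it is nonincreasing in $H$, strictly so on the two tails. It is therefore almost surely equal to $\psi(G)$, with $\psi$ integrable and nondecreasing, and strictly increasing on the corresponding two end intervals of $(0,1)$. Since $\E_\theta(V-G)=0$,
\[
\E_\theta\{\psi(G)(V-G)\}=-\int S(g)\,d\psi(g),\qquad S(g)=\E_\theta\{(V-G)1(G\le g)\}.
\]
Both $V$ and $G$ are uniform. Hence $S(g)\ge0$, with equality only if $\{V\le g\}=\{G\le g\}$ almost surely. This proves \eqref{eq:loc}. In the case of equality, for almost all $\theta$ the continuous function $S$ vanishes on the two end intervals, which gives the last claim.
\end{proof}

\begin{thm}
\label{thm:unique}
Suppose that either (a) $H$ has a positive, strictly log-concave density on $\RR$, or (b) $H\sim\mathsf N_d(0,I)$. If a selection $\Q$ is free of false confidence on every closed half-space, then $\Q_Z=\F_X$ almost surely.
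\end{thm}

\begin{proof}
(a) Here $\pi_x(\theta)=\prob\{f(H)\le f(x-\theta)\}$. So membership in the credal set makes $f(x-\Theta)$ stochastically no smaller under $\Q_z$ than under $\F_x$. The inner integral in \eqref{eq:loc} is then nonnegative, and equality holds with $\eta(x)=e^{-\delta|x|}$. Let $f_0\uparrow\max f$ along a sequence. Almost surely, the distribution functions of $\Q_Z$ and $\F_X$ agree at almost every $\theta$, hence everywhere.

(b) Fix a unit vector $u$, and let $X^\perp$ be the component of $X$ orthogonal to $u$. For all but countably many $k$, the variable $\Q_Z(u^\top\Theta\le k)$ is uniform under every $\prob_\theta$ with $u^\top\theta=k$. The statistic $X^\perp$ is complete and sufficient for this subfamily, so the variable is also uniform given $X^\perp$. By Fubini's theorem, Lemma~\ref{lem:loc} applies on almost every line parallel to $u$, with $f$ standard normal and $\eta$ the restriction of $e^{-\delta\|x\|}$. Integrating over lines and directions gives
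\[
\int e^{-\delta\|x\|}\,\E\Bigl\{\int\bar\Lambda(x-\theta)\,(\Q_Z-\F_x)(d\theta)\Bigm|x\Bigr\}\,dx\le0,
\]
where $\bar\Lambda(v)$ is the average of $\Lambda(u^\top v)$ over $u$. This is a nonincreasing function of $\|v\|$, so membership gives the reverse inequality. Equality therefore holds on almost every line in almost every direction. Letting $f_0\uparrow\max f$ shows that, almost surely, $\Q_Z$ and $\F_X$ have the same projections in almost all directions. Their characteristic functions then coincide.
\end{proof}

So, in these models, the fiducial distribution is singled out among all members of the credal set, maximal or not. Part (a) includes the gamma scale model, after taking logarithms. It also applies given an ancillary statistic, if the conditional density satisfies (a) and both the IM and calibration are understood conditionally.

\section{Beyond invariance}
\label{S:beyond}

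\subsection{Exponential families}

\begin{asmp}
For the rest of the paper, $Y_1,\ldots,Y_n$ are iid with Lebesgue density $e^{\theta y-K(\theta)}h(y)$ on $\RR$, where $h$ is log-concave. The set $\TT$ is the full natural parameter space, and $X$ is the sample mean.
\end{asmp}

Log-concave densities have exponentially decaying tails, so $\TT$ is open. Hence $\mu=K'$ maps $\TT$ onto the interior $\XX$ of the support. The density $p_\theta$ of $X$ is also log-concave. Put
\[
\hat\theta_x=\mu^{-1}(x),\qquad \sigma(x)=K''(\hat\theta_x)^{1/2},\qquad
D(x,\theta)=(\hat\theta_x-\theta)x-K(\hat\theta_x)+K(\theta).
\]
Thus $\sigma$ is the standard deviation as a function of the mean, and $R=e^{-nD}$. The contour $\pi_x$ is continuous, and Chernoff's bound, applied to each tail, gives
\begin{equation}
\label{eq:chernoff}
\pi_x(\theta)\le2e^{-nD(x,\theta)}.
\end{equation}
In particular $\pi_x$ vanishes at both ends of $\TT$; see \eqref{eq:bounds} below. The quantity of interest is
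\[
C_n(\alpha_0)=\inf\{c(\Q;\alpha_0):\Q\text{ is a selection}\},\qquad C_n=C_n(0).
\]

\begin{prop}
\label{prop:two}
There is a maximal selection with $c(\Q;0)\le2$. Hence $C_n\le2$.
\end{prop}

\begin{proof}
Draw $U$ uniformly on $(0,1)$. Let $\Theta$ be the smallest or the largest point of $\{\pi_x\ge U\}$, with probability $\frac12$ each. Then $\pi_x(\Theta)=U$, so this selection is maximal. Also $V_\pm\ge\pi_x(\theta)/2$, and $\pi_X(\theta)$ is uniform under $\prob_\theta$.
\end{proof}

When the level sets are intervals, this is the approximation recommended by \citet{martin2025}.

\subsection{Fiducial and IM tails}

Let $W(x,\theta)=\sigma(x)|\hat\theta_x-\theta|$. The skewness of the family is $2\sigma'$, and a log-concave law has skewness at most 2 in absolute value \citep{bubeck2019}. Hence $|\sigma'|\le1$. Identify $x$ with $\hat\theta_x$ and use the coordinate $s$ given by $ds=dx/\sigma=\sigma\,d\theta$. Then $\ell(s)=\log\sigma$ is 1-Lipschitz. The range of $s$ is $\RR$: at a finite end, $\theta$, $\mu$ and $K$ would have finite limits, and Fatou's lemma would put an endpoint of $\TT$ in $\TT$.

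If $\theta$ and $x$ have coordinates $s_0$ and $s$, then
\begin{equation}
\label{eq:arc}
D=\int_{s_0}^s\int_{s_0}^u e^{\ell(u)-\ell(v)}\,dv\,du,\qquad
W=\Bigl|\int_{s_0}^s e^{\ell(s)-\ell(v)}\,dv\Bigr|.
\end{equation}
With $\delta=|s-s_0|$, it follows that
\begin{equation}
\label{eq:bounds}
e^{-\delta}-1+\delta\le D\le e^\delta-1-\delta,\qquad 1-e^{-\delta}\le W\le e^\delta-1.
\end{equation}
Since $D$ is strictly convex in each argument, the equation $D(x,\theta)=t>0$ has exactly two solutions in each. Call them
\[
x_-(\theta,t)<\mu(\theta)<x_+(\theta,t)\qquad\text{and}\qquad a(x,t)<\hat\theta_x<b(x,t).
\]
Define
\[
T_\pm(\theta,t)=G_\pm(x_\pm,\theta),\qquad W_\pm(\theta,t)=W(x_\pm,\theta),\qquad
\omega_\pm(\theta,t)=\frac{W_\mp}{W_++W_-}.
\]
Then $\pi_x(\theta)=T_+(\theta,t)+T_-(\theta,t)$ at $t=D(x,\theta)$. The next lemma shows that $\omega_\pm$ are the limiting shares of the two tails in this sum. So the function
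\[
k(x,t)=\omega_+\bigl(a(x,t),t\bigr)+\omega_-\bigl(b(x,t),t\bigr)
\]
compares the mass that Fisher puts outside a level set of $\pi_x$ with the mass the IM allows there. Below, $\phi$ and $\bar\Phi$ are the standard normal density and upper tail, and $\sim$ means that a ratio tends to 1.

\begin{lem}
\label{lem:tails}
\begin{itemize}
\item[(a)] As $n\to\infty$, uniformly over all $x$, $\theta$ and $t>0$,
\[
p_\theta(x)\sim\sqrt{\frac n{2\pi}}\,\frac{e^{-nD(x,\theta)}}{\sigma(x)},\qquad
T_\pm(\theta,t)\sim\bar\Phi(\sqrt{2nt})\,\chi_\pm(\theta,t),\quad \chi_\pm=\frac{\sqrt{2t}}{W_\pm}.
\]
\item[(b)] Both summands of $k(x,t)$ tend to $\frac12$ as $t\downarrow0$ and are uniformly continuous in $t$ on bounded intervals. Both statements hold uniformly in $x$.
\item[(c)] Let $\theta<\theta'$. If $\sigma''\le0$ on $[x_-(\theta,t),x_+(\theta',t)]$, then
\[
W_+(\theta',t)\le W_+(\theta,t),\qquad W_-(\theta',t)\ge W_-(\theta,t).
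\]
The inequalities are strict if $\sigma''<0$ there, and strictly reversed if $\sigma''>0$ there. In particular, if $\sigma''(x)\ne0$, then $k(x,t)-1$ has the sign of $\sigma''(x)$ for small $t$.
\end{itemize}
\end{lem}

\begin{proof}
(a) These are the approximations of \citet{daniels1954} and \citet{bahadur1960}; what needs proof is uniformity. We have $p_\theta(x)=e^{-nD(x,\theta)}p_{\hat\theta_x}(x)$. Standardized log-concave laws have uniformly bounded moments, so the standardized sample mean is asymptotically normal along any sequence of parameter values. Weak convergence of log-concave densities to a continuous density implies uniform convergence \citep[Prop.~2]{cule2010}. This gives the first claim.

Since $|\partial_tx_\pm|=\sigma(x_\pm)/W_\pm$, we get
\begin{equation}
\label{eq:ode}
T_\pm(\theta,t)\sim\sqrt{\frac n{2\pi}}\int_t^\infty\chi_\pm(\theta,v)\frac{e^{-nv}}{\sqrt{2v}}\,dv,
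\qquad \partial_tW_\pm=\frac1{W_\pm}\pm\sigma'(x_\pm).
\end{equation}
By \eqref{eq:bounds}, $\log\chi_\pm=O(\sqrt t)$ for $t\le1$, and $W_\pm$ is bounded away from 0 for $t\ge1$. The differential equation then gives $|\partial_t\log\chi_\pm|\le A(1+t^{-1/2})$ for an absolute constant $A$. Therefore
\[
|\log\chi_\pm(\theta,v)-\log\chi_\pm(\theta,t)|\le A\{v-t+2\sqrt{v-t}\},\qquad v>t.
\]
Under the density proportional to $v^{-1/2}e^{-nv}$ on $(t,\infty)$, the excess $v-t$ is stochastically smaller than an exponential variable with rate $n$. So $\chi_\pm(\theta,v)$ may be replaced by $\chi_\pm(\theta,t)$ in the integral, with uniformly vanishing relative error. This gives the second claim.

(b) The limit follows from \eqref{eq:bounds}. Place $x$ at $s=0$ and subtract $\ell(0)$ from $\ell$, which leaves \eqref{eq:arc} unchanged. The 1-Lipschitz functions vanishing at 0 form a compact set under locally uniform convergence. For each of them, \eqref{eq:arc} defines a function $D$ that is strictly monotone in each argument on either side of the diagonal. So its roots, and hence the two summands, are continuous in $(\ell,t)$, including at $t=0$. Compactness gives the claim.

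(c) We have $\partial_\theta x_\pm=\{x_\pm-\mu(\theta)\}/(\hat\theta_{x_\pm}-\theta)>0$. By \eqref{eq:ode}, the difference $g(v)=W_+(\theta',v)-W_+(\theta,v)$ satisfies $g(0+)=0$ and
\[
g'(v)=-\frac{g(v)}{W_+(\theta',v)W_+(\theta,v)}+\bigl\{\sigma'(x_+(\theta',v))-\sigma'(x_+(\theta,v))\bigr\}.
\]
If the term in braces is nonpositive, then $g$ decreases wherever it is positive, so $g\le0$. If that term is negative, $g$ cannot vanish at any $v>0$, since it would be positive just before. The other cases are symmetric. The last claim follows from $k-1=\omega_-(b,t)-\omega_-(a,t)$.
\end{proof}

\subsection{Two constraints on a selection}

Showing that $\F_x$ is outside the credal set is not enough for our purposes. A selection might favor the left tail for some data sets and the right tail for others. The next lemma limits what can be gained in this way.

Fix a selection with $c=c(\Q;\alpha_0)<\infty$, and put
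\[
\tilde V_\pm=\max(V_\pm,\alpha_0),\qquad
\rho_\pm(x,\theta)=\E\bigl\{(G_\pm/\tilde V_\pm)^{1/2}\mid x\bigr\},\qquad
\lambda_\pm(x,\theta)=\frac{p_\theta(x)}{G_\pm(x,\theta)}.
\]

\begin{lem}
\label{lem:key}
\begin{itemize}
\item[(a)] For every $\theta$ and every compact interval $I\subset\XX$,
\[
\int_I\rho_\pm\lambda_\pm\,dx\le\sqrt c\,\Bigl(2+\int_I\lambda_\pm\,dx\Bigr).
\]
\item[(b)] Let $a<b$ and $\beta,q_+,q_->0$. Suppose that $\pi_x\le\beta-2\alpha_0$ outside $(a,b)$, that $G_+(x,a)\ge q_+\beta$, and that $G_-(x,b)\ge q_-\beta$. Then
\[
q_+\rho_+(x,a)+q_-\rho_-(x,b)\ge(q_++q_-)^{3/2}.
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Drop the subscripts. We have $\prob_\theta(\tilde V\le\alpha)\le c\alpha$ for every $\alpha\ge0$, and $G$ is uniform. Therefore
\[
\E_\theta\{\tilde V^{-1/2}1(G\le g)\}\le\int_0^\infty\min(g,c/v^2)\,dv=\sqrt c\int_0^gu^{-1/2}\,du.
\]
Mixing over $g$ gives $\E_\theta\{\tilde V^{-1/2}\psi(G)\}\le\sqrt c\int_0^1u^{-1/2}\psi(u)\,du$ for every nonincreasing $\psi\ge0$. Let $[g_0,g_1]$ be the range of $G$ on $I$, and take $\psi(u)=\max(u,g_0)^{-1/2}1(u\le g_1)$. The left side is at least $\int_I\rho\lambda\,dx$. The right side is $\sqrt c\{2+\log(g_1/g_0)\}$, and $\log(g_1/g_0)=\int_I\lambda\,dx$.

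(b) Membership in the credal set gives $\tilde V_+(z,a)+\tilde V_-(z,b)\le\beta$. With $q=q_++q_-$, Jensen's inequality yields
\[
\sum_\pm\frac{q_\pm}q\Bigl(\frac{\tilde V_\pm}{q_\pm\beta}\Bigr)^{-1/2}
\ge\Bigl(\frac{\tilde V_++\tilde V_-}{q\beta}\Bigr)^{-1/2}\ge q^{1/2}.
\]
Now use $G_\pm\ge q_\pm\beta$ and take expectations given $x$.
\end{proof}

\subsection{The best inflation factor}

For $\tau>0$, let $\kappa(\tau)=\sup\{k(x,t):x\in\XX,\ 0<t\le\tau\}$. This lies in $[1,2]$ and can be computed from $K$ alone.

\begin{thm}
\label{thm:main}
Under the Model Assumptions, for every $\tau\in(0,\infty)$,
\[
\lim_{n\to\infty}C_n(e^{-n\tau})=\kappa(\tau).
\]
If $\sigma$ is not concave, then $\kappa(\tau)>1$ for every $\tau$. In that case $\liminf_nC_n>1$, and no selection is calibrated once $n$ is large. If $\sigma$ is concave, then $C_n\to1$.
\end{thm}

\begin{proof}
\emph{Lower bound.} Put $\alpha_0=e^{-n\tau}$ and $M=1/W_++1/W_-$. By Lemma~\ref{lem:tails}(a), uniformly for $t$ in compact subsets of $(0,\infty)$,
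\begin{equation}
\label{eq:ld}
T_\pm\sim\omega_\pm M\,(2\pi n)^{-1/2}e^{-nt},\qquad
\lambda_\pm(x_\pm,\theta)\sim n|\hat\theta_{x_\pm}-\theta|.
\end{equation}
Fix $x_0\in\XX$, $t_0\in(0,\tau)$ and $\eps\in(0,\frac12)$. Let $M_a,\omega_a$ be the values of $M,\omega_+$ at $(a(x_0,t_0),t_0)$, and let $M_b,\omega_b$ be those of $M,\omega_-$ at $(b(x_0,t_0),t_0)$. Put $\xi=\log(M_b/M_a)$. Take a small compact rectangle $I\times J$ centered at $(x_0,t_0)$, with $J\subset(0,\tau)$. For $(x,t)$ in it, define
\[
a=a(x,t),\qquad b=b(x,t+\xi/n),\qquad \beta=(1+\eps)M_a(2\pi n)^{-1/2}e^{-nt}.
\]
The shift $\xi/n$ makes $\pi_x(a)$ and $\pi_x(b)$ nearly equal.

If the rectangle is small enough and $n$ is large, then $\pi_x\le\beta-2\alpha_0$ outside $(a,b)$. To see this, note that $\alpha_0=o(\beta)$, use \eqref{eq:ld} and continuity of $M$ where $D(x,\theta)\le t+n^{-1/2}$, and use \eqref{eq:chernoff} elsewhere. By \eqref{eq:ld}, the other conditions of Lemma~\ref{lem:key}(b) hold with $q_+=(1-2\eps)\omega_a$ and $q_-=(1-2\eps)\omega_b$. So, throughout the rectangle,
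\begin{equation}
\label{eq:point}
q_+\rho_+(x,a)+q_-\rho_-(x,b)\ge(q_++q_-)^{3/2}.
\end{equation}

For each $\theta$, the set $\{x\in I:x>\mu(\theta),\ D(x,\theta)\in J\}$ is an interval, and it is empty outside a bounded set of $\theta$. Apply Lemma~\ref{lem:key}(a) to it and integrate over $\theta$. Substituting $\theta=a(x,t)$ and dividing by $n$ gives
\[
\iint_{I\times J}\rho_+(x,a)\,g_n\,dx\,dt\le\sqrt c\,\Bigl\{O(n^{-1})+\iint_{I\times J}g_n\,dx\,dt\Bigr\},
\qquad g_n=\frac{\lambda_+(x,a)}{n\{x-\mu(a)\}}.
\]
By \eqref{eq:ld}, $g_n$ converges uniformly to the positive continuous function $(\hat\theta_x-a)/\{x-\mu(a)\}$. Hence, for a small rectangle and large $n$, the average of $\rho_+(x,a)$ over $I\times J$ is at most $(1+\eps)\sqrt c$. The same argument, with $J+\xi/n$ in place of $J$, gives this bound for $\rho_-(x,b)$. Averaging \eqref{eq:point} now yields
\[
c\ge(1-2\eps)(1+\eps)^{-2}\,k(x_0,t_0).
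\]
How large $n$ must be does not depend on the selection. Thus $\liminf_nC_n(e^{-n\tau})\ge\kappa(\tau)$. If $\sigma$ is not concave, Lemma~\ref{lem:tails}(c) gives $\kappa(\tau)>1$, and of course $C_n\ge C_n(e^{-n\tau})$.

\emph{Upper bound.} For $\alpha\in(0,1)$, let $a_\alpha<\hat\theta_x<b_\alpha$ be the points nearest to $\hat\theta_x$ on either side at which $\pi_x=\alpha$. With $t'=D(x,a_\alpha)$ and $t''=D(x,b_\alpha)$,
\begin{equation}
\label{eq:mass}
\F_x(\pi_x\le\alpha)\le T_+(a_\alpha,t')+T_-(b_\alpha,t'')
\sim\alpha\{\omega_+(a_\alpha,t')+\omega_-(b_\alpha,t'')\}.
\end{equation}
Suppose $\alpha\ge\alpha_n:=e^{-n\tau}/n$. Then $t',t''\le\tau+o(1)$ by \eqref{eq:chernoff}. In this range $\chi_\pm$ are bounded away from 0 and $\infty$. By Lemma~\ref{lem:tails}(a), so is $\bar\Phi(\sqrt{2nt'})/\bar\Phi(\sqrt{2nt''})$. Since $e^{r^2/2}\bar\Phi(r)$ is decreasing, it follows that $t'-t''=O(1/n)$. Lemma~\ref{lem:tails}(b) now gives constants $c_n\ge1$, with $c_n\to\kappa(\tau)$, such that
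\begin{equation}
\label{eq:cn}
\F_x(\pi_x\le\alpha)\le c_n\alpha\qquad\text{for all $x$ and all $\alpha\ge\alpha_n$}.
\end{equation}
Let $\Q_x$ be $c_n^{-1}\F_x$ restricted to $\{\pi_x>\alpha_n\}$, with the remaining mass placed at $\hat\theta_x$. By \eqref{eq:cn}, this is a selection and $V_\pm\ge G_\pm/c_n-\alpha_n$. Hence $\prob_\theta(V_\pm\le\alpha)\le c_n(\alpha+\alpha_n)$, and $c(\Q;e^{-n\tau})\le c_n(1+1/n)$.

\emph{Concave case.} By Lemma~\ref{lem:tails}(a) and (c), there are constants $c_n\ge1$, with $c_n\to1$, such that
\begin{equation}
\label{eq:mono}
T_-(\theta',t)\le c_nT_-(\theta,t),\qquad T_+(\theta,t)\le c_nT_+(\theta',t),\qquad\theta<\theta',\ t>0.
\end{equation}
If $t'\le t''$, then $T_-(b_\alpha,t'')\le c_nT_-(a_\alpha,t')$, so the middle term of \eqref{eq:mass} is at most $c_n\pi_x(a_\alpha)=c_n\alpha$. If $t'>t''$, use $T_+(a_\alpha,t')\le c_nT_+(b_\alpha,t'')$ instead. Thus \eqref{eq:cn} holds with $\alpha_n=0$, and the same construction gives $C_n\le c_n$.
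\end{proof}

A positive concave function on $\RR$ is constant. So the impossibility applies to every family in our class with support $\RR$, except the normal. One example is the gamma model with unknown shape and known scale, where $Y$ is the logarithm of the observation.

The same estimates give a converse to Theorem~1 of \citet{martin2023}.

\begin{cor}
\label{cor:converse}
Under the Model Assumptions, Fisher's distribution is a maximal selection for infinitely many $n$ if and only if, up to an affine map of $Y$, the family is normal with known variance or gamma with known shape.
\end{cor}

\begin{proof}
Those two families are invariant, so Martin's theorem gives sufficiency. Conversely, $C_n=1$ infinitely often, so $\sigma$ is concave. If $\sigma''(x)<0$ for some $x$, choose $t$ with $k(x,t)<1$ and put $\alpha=e^{-nt}$ in \eqref{eq:mass}. Then $t',t''\to t$ by \eqref{eq:chernoff} and Lemma~\ref{lem:tails}(a). So $\F_x(\pi_x\le\alpha)<\alpha$ for all large $n$, a contradiction. Hence $\sigma$ is affine, which identifies the two families \citep{morris1982}.
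\end{proof}

\subsection{Example}
\label{SS:example}

Although maximality of $\F_x$ for all $n$ requires invariance in this class, membership does not. Take
\[
h(y)=\sum_{j\ge0}\frac{y^j}{(j!)^2}=I_0(2\sqrt y),\qquad y>0.
\]
This is log-concave, by the product formula for the Bessel function $I_0$. With $\zeta=-\theta>0$, we have $K=\zeta^{-1}-\log\zeta$ and $\mu=\zeta^{-1}+\zeta^{-2}$. The family consists of scaled noncentral chi-square laws, and is neither normal nor gamma.

\begin{prop}
\label{prop:example}
In this family, for every $n$, Fisher's distribution is a selection and is not maximal. In particular, $C_n=1$ for every $n$.
\end{prop}

\begin{proof}
We show that the signed root of $D$ is stochastically increasing in $\theta$; for comparisons of this kind in other families, see \citet{harremoes2016}. Let $N$ be Poisson with mean $n/\zeta$. The law of $nX$ is that of a gamma variable with shape $n+N$ and rate $\zeta$. If $\Gamma_j$ is the gamma distribution function with shape $j$ and rate 1, then
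\[
G_-(x,\theta)=\sum_j\prob(N=j)\,\Gamma_{n+j}(n\zeta x).
\]
Differentiating, and using $\Gamma_j-\Gamma_{j+1}=\Gamma_{j+1}'$, gives
\[
-\partial_\theta G_-(x,\theta)=p_\theta(x)\Bigl(\frac x\zeta+\frac m{\zeta^2}\Bigr),\qquad m=\frac{\E(N\mid X=x)}n.
\]
On the other hand, at $x=x_\pm(\theta,t)$, with $\hat\zeta=-\hat\theta_x$,
\[
\partial_\theta x_\pm=\frac{x-\mu(\theta)}{\zeta-\hat\zeta}=\frac x\zeta+\frac1{\hat\zeta\zeta^2}.
\]
So the total derivative of $G_-(x_\pm(\theta,t),\theta)$ in $\theta$ is $p_\theta(x)\zeta^{-2}(\hat\zeta^{-1}-m)$.

Given $X=x$, the mass function of $N$ is proportional to $(n^2x)^j/\{j!\,(n+j-1)!\}$. Shifting the index and applying Jensen's inequality,
\[
nm=n^2x\,\E\{(n+N)^{-1}\mid X=x\}>\frac{nx}{1+m}.
\]
Thus $m+m^2>x=\hat\zeta^{-1}+\hat\zeta^{-2}$, and the derivative is negative. So \eqref{eq:mono} holds strictly with $c_n=1$. The argument following \eqref{eq:mono} gives $\F_x(\pi_x\le\alpha)<\alpha$ for all $\alpha\in(0,1)$.
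\end{proof}

\section{How large can the loss be?}
\label{S:worst}

The simple bound in Proposition~\ref{prop:two} is sharp, in familiar models and at every sample size.

\begin{thm}
\label{thm:two}
Under the Model Assumptions, if $\XX=\RR$ and $\liminf_{|x|\to\infty}\sigma(x)/|x|>0$, then $C_n=2$ for every $n\ge1$.
\end{thm}

\begin{proof}
Fix $n$. The length of $\TT$ is $\int\sigma^{-2}dx<\infty$, and $K\to\infty$ at both ends because $\TT$ is open. For large $u$, let $\theta_+(u)<\theta_-(u)$ be the two solutions of $nK(\theta)=u$. The subscript refers to the tail $G_\pm$ that is small there. Write $\theta_\pm^*$ for their limits, and write $p_\theta(x)=e^{n\theta x-nK(\theta)}h_n(x)$. All limits below are as $u\to\infty$, uniformly for $x$ in compact sets. By dominated convergence,
\[
e^uG_\pm(x,\theta_\pm(u))\to B_\pm(x):=\int_{\pm(v-x)\ge0}e^{n\theta_\pm^*v}h_n(v)\,dv\in(0,\infty),
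\]
and $\lambda_\pm(x,\theta_\pm(u))\to\lambda_\pm^*(x):=|B_\pm'(x)|/B_\pm(x)$.

\emph{The contour is asymptotically one-sided.} Let $\theta=\theta_-(u)$, $t=D(x,\theta)=u/n+O(1)$, and $x^*=x_+(\theta,t)\to\infty$. A log-concave density is bounded by the reciprocal of its standard deviation \citep[Lemma~5.5]{lovasz2007}. Tilting to $\hat\theta_{x^*}$ therefore gives
\[
T_+(\theta,t)=e^{-nt}\int_{x^*}^\infty e^{-n(\hat\theta_{x^*}-\theta)(v-x^*)}p_{\hat\theta_{x^*}}(v)\,dv
\le\frac{e^{-nt}}{\sqrt n\,W_+}.
\]
The equation $D(x^*,\theta)=D(x,\theta)$ implies $(\hat\theta_{x^*}-\theta)(x^*-x)=D(x,\hat\theta_{x^*})\ge t$. So $W_+\ge t\sigma(x^*)/(x^*-x)\to\infty$, and $T_+=o(e^{-u})$. The other end of $\TT$ is symmetric. Since $G_\pm$ are monotone in $\theta$, we conclude that
\begin{equation}
\label{eq:oneside}
\uPi_x\{\Theta\le\theta_+(u)\}\sim B_+(x)e^{-u},\qquad
\uPi_x\{\Theta\ge\theta_-(u)\}\sim B_-(x)e^{-u}.
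\end{equation}

\emph{A common weight for the two tails.} Fix a selection with $c=c(\Q;0)<\infty$, and fix $\eps\in(0,\frac12)$. Let $I=[0,x_1]$ and
\[
A=\int_I\lambda_-^*\,dx=\log\{B_-(x_1)/B_-(0)\},\qquad\eta=\lambda_-^*/A.
\]
Then $A\to\infty$ as $x_1\to\infty$, because $\theta_-^*\notin\TT$. By log-concavity, $\lambda_-^*$ is nonincreasing and $\lambda_+^*$ is nondecreasing. So on $I$ the ratio $g=\lambda_-^*/\lambda_+^*$ is a mixture of indicators of intervals $[0,x']$, with total weight $g(0)$. Lemma~\ref{lem:key}(a) then gives
\[
\int_I\rho_-\lambda_-\le\sqrt c\,\Bigl(2+\int_I\lambda_-\Bigr),\qquad
\int_I\rho_+g\lambda_+\le\sqrt c\,\Bigl(2g(0)+\int_Ig\lambda_+\Bigr).
\]
Evaluated at $\theta_-(u)$ and $\theta_+(u)$, respectively, both $\lambda_-$ and $g\lambda_+$ converge to $A\eta$. Hence we can fix $x_1$ so large that, for all large $u$,
\begin{equation}
\label{eq:avg}
\int_I\rho_\pm(x,\theta_\pm(u))\,\eta(x)\,dx\le(1+\eps)\sqrt c.
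\end{equation}

\emph{Conclusion.} Put $\xi(x)=\log\{B_-(x)/B_+(x)\}$ and $\xi_0=\max_I|\xi|$. By \eqref{eq:oneside}, for large $u$ and all $x\in I$, Lemma~\ref{lem:key}(b) applies with $\beta=(1+\eps)B_+(x)e^{-u}$ and $q_\pm=1-2\eps$. It gives
\[
\rho_+\bigl(x,\theta_+(u)\bigr)+\rho_-\bigl(x,\theta_-(u+\xi(x))\bigr)\ge2^{3/2}(1-2\eps)^{1/2}.
\]
Integrate against $\eta(x)\,dx\,du$ over $I\times[u_0,u_0+L]$, with $u_0$ large. For the second term, enlarge the range of $u$ by $\xi_0$ at each end. By \eqref{eq:avg},
\[
2^{3/2}(1-2\eps)^{1/2}L\le(1+\eps)\sqrt c\,(2L+2\xi_0).
\]
Letting $L\to\infty$ and then $\eps\to0$ gives $c\ge2$. Proposition~\ref{prop:two} gives $C_n\le2$.
\end{proof}

The theorem covers the hyperbolic secant family, where $\sigma^2(x)=1+x^2$. It also covers the $\mathsf{Beta}(\theta,\nu-\theta)$ model with known precision $\nu$. There $Y$ is the logit of the observation, $h(y)=(1+e^y)^{-\nu}$, and $K(\theta)=\log\{\Gamma(\theta)\Gamma(\nu-\theta)/\Gamma(\nu)\}$, so that $\sigma(x)\sim|x|$. In these models the equal split in Proposition~\ref{prop:two} has the smallest possible inflation factor.

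The lower bounds so far are driven by small levels $\alpha$, and they leave open whether the absolute error could be exponentially small in $n$. It cannot.

\begin{thm}
\label{thm:add}
Under the Model Assumptions, if $\sigma$ is not concave, then there is $\gamma>0$ such that, for all large $n$, every selection satisfies
\[
\sup_{\theta,\alpha}\max_\pm\bigl[\prob_\theta\{V_\pm(Z,\theta)\le\alpha\}-\alpha\bigr]\ge\gamma/n.
\]
\end{thm}

\begin{proof}
Call the left side $\eps$. After an affine map of $Y$, assume $\sigma(0)=1$ and $\sigma''(0)>0$. Put $\theta_0=\hat\theta_0$, $r=\sqrt{2nt}$ and $L=\log^2n$. The formula of \citet{lugannani1980}, in the uniform version found in \citet{jensen1995}, states that
\[
T_\pm=\bar\Phi(r)+\phi(r)(\chi_\pm-1)/r+O(n^{-3/2})
\]
for $\theta$ in a compact set and bounded $t$. The functions $\chi_\pm$ are the values of one smooth function at $(\theta,\pm\sqrt{2t})$, namely the ratio of the signed root to the signed Wald statistic. Its linear coefficient is $-\sigma'(\mu(\theta))/3$, by \eqref{eq:ode}. So, for a continuous function $\chi_2$,
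\begin{equation}
\label{eq:edge}
T_\pm(\theta,t)=\bar\Phi(r)+\phi(r)\Bigl\{\mp\frac{\sigma'(\mu(\theta))}{3\sqrt n}+\frac{\chi_2(\theta)r}n\Bigr\}+O(n^{-3/2}).
\end{equation}

Let $S_n=\{(x,t):\sqrt n|x|\le L,\ 2\le r\le L\}$, and let $\Psi(t)=T_+(\theta_0,t)+T_-(\theta_0,t)$, a decreasing function. Uniformly on $S_n$, we have $\pi_x(\theta)\le\Psi(t)+o(1/n)$ whenever $D(x,\theta)\ge t$. This follows from \eqref{eq:edge} if $2nD\le L^2$, since then $\theta\to\theta_0$, and from \eqref{eq:chernoff} otherwise. With $a=a(x,t)$ and $b=b(x,t)$, membership gives
\[
V_+(z,a)+V_-(z,b)\le\Psi(t)+o(1/n).
\]
Since $\mu(b)-\mu(a)\sim2r/\sqrt n$, \eqref{eq:edge} also gives
\[
G_+(x,a)+G_-(x,b)=\Psi(t)+\frac{2\sigma''(0)\,r\phi(r)}{3n}+o(1/n).
\]
Put $\Delta_\pm=\E(V_\pm\mid x)-G_\pm$. Let $\mathsf M$ be the probability on $S_n$ with density proportional to $w(x,t)=\exp\{-(\sqrt n|x|+r)/4\}$. The $\mathsf M$-mean of $r\phi(r)$ has a positive limit. So, for some $\gamma_0>0$,
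\begin{equation}
\label{eq:deficit}
\int\{\Delta_+(x,a)+\Delta_-(x,b)\}\,d\mathsf M\le-\{\gamma_0+o(1)\}/n.
\end{equation}

We now bound each term from below. If $E=\{x'\le X\le x''\}$ has $\prob_\theta$-probability $p>0$, then
\[
\E_\theta(V_+1_E)\ge\int_0^p(p-\alpha-\eps)\,d\alpha,\qquad
\E_\theta(G_+1_E)=p\,G_+(x'',\theta)+p^2/2.
\]
Consequently,
\begin{equation}
\label{eq:interval}
\E_\theta(\Delta_+\mid E)\ge-\eps-G_+(x'',\theta).
\end{equation}
Under $\mathsf M$, given $a=\theta$, the variable $x$ has density proportional to $w(x,D(x,\theta))\{x-\mu(\theta)\}$ on an interval, whose right endpoint we call $x''$. For large $n$, the ratio of this density to $p_\theta$ is increasing. Indeed, $\partial_xr\sim\sqrt n$, so $\log w$ has slope at least $-\{\frac12+o(1)\}\sqrt n$. The convex function $-\log p_\theta$ has slope at least that of its chord between $r=1$ and $r=2$, which is $\{\frac32+o(1)\}\sqrt n$ by Lemma~\ref{lem:tails}(a). The conditional law of $x$ is therefore a mixture over $x'$ of the laws of $X$ given $E$, and it inherits the bound \eqref{eq:interval}.

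If $r\ge L/2$ at $x''$, then $G_+(x'',\theta)\le e^{-L^2/8}$. Otherwise $\sqrt n\,x''=L$, and the whole interval lies in $\{\sqrt n\,x\ge L/3\}$, a set of $\mathsf M$-probability $O(e^{-L/12})$. Both quantities are $o(1/n)$. Hence $\int\Delta_+(x,a)\,d\mathsf M\ge-\eps-o(1/n)$, and the same holds for $\Delta_-(x,b)$. By \eqref{eq:deficit}, $2\eps\ge\{\gamma_0+o(1)\}/n$, uniformly over selections.
\end{proof}

In the language of higher-order asymptotics, no selection in a non-concave family is third-order accurate, uniformly over $\theta$ and $\alpha$, for one-sided hypotheses.

\section{Conclusion}

The two theorems of \citet{martin2023} impose opposing demands. Membership in the credal set limits how diffuse a distribution can be, and freedom from false confidence on half-spaces limits how concentrated it can be. In the location models of Theorem~\ref{thm:unique}, exactly one distribution meets both. In log-concave exponential families, both can be met up to a factor tending to 1 if and only if $\sigma$ is concave. When it is not, no choice of maximal member or of randomization will make the proposed new fiducial distribution calibrated in large samples.

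These results do not affect the validity of the IM itself, or the coverage of its level sets. They are also specific to the likelihood-based contour: for the equal-tailed contour $2\min(G_+,G_-)$, Fisher's distribution is both maximal and calibrated. The factor 2 is a supremum over levels, and we make no such claim at a fixed level like $0.05$.

Two questions remain open in the concave case. We have not shown that every such family has an exactly calibrated selection at finite $n$; beyond the invariant families, we have done so only for the example in Section~\ref{SS:example}. Nor do we know whether, without invariance, a maximal selection other than Fisher's can be exactly calibrated.

\begin{thebibliography}{99}
\small

\bibitem[Bahadur and Ranga Rao(1960)]{bahadur1960}
Bahadur, R.~R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.}, 31:1015--1027.

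\bibitem[Balch et~al.(2019)]{balch2019}
Balch, M.~S., Martin, R., and Ferson, S. (2019). Satellite conjunction analysis and the false confidence theorem. \emph{Proc. R. Soc. A}, 475:20180565.

\bibitem[Bar-Lev and Hoessly(2026)]{barlev2026}
Bar-Lev, S.~K. and Hoessly, L. (2026). Exact two-sided p-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability. arXiv:2608.28221.

\bibitem[Bubeck and Eldan(2019)]{bubeck2019}
Bubeck, S. and Eldan, R. (2019). The entropic barrier: exponential families, log-concave geometry, and self-concordance. \emph{Math. Oper. Res.}, 44:264--276.

\bibitem[Couso et~al.(2001)]{couso2001}
Couso, I., Montes, S., and Gil, P. (2001). The necessity of the strong $\alpha$-cuts of a fuzzy set. \emph{Internat. J. Uncertain. Fuzziness Knowledge-Based Systems}, 9:249--262.

\bibitem[Cui and Hannig(2022)]{cui2022}
Cui, Y. and Hannig, J. (2022). Demystifying inferential models: a fiducial perspective. arXiv:2205.05612.

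\bibitem[Cule and Samworth(2010)]{cule2010}
Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.}, 4:254--270.

\bibitem[Daniels(1954)]{daniels1954}
Daniels, H.~E. (1954). Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.}, 25:631--650.

\bibitem[Fisher(1930)]{fisher1930}
Fisher, R.~A. (1930). Inverse probability. \emph{Proc. Cambridge Philos. Soc.}, 26:528--535.

\bibitem[Harremo\"es(2016)]{harremoes2016}
Harremo\"es, P. (2016). Bounds on tail probabilities for negative binomial distributions. \emph{Kybernetika}, 52:943--966.

\bibitem[Jensen(1995)]{jensen1995}
Jensen, J.~L. (1995). \emph{Saddlepoint Approximations}. Oxford University Press.

\bibitem[Lindley(1958)]{lindley1958}
Lindley, D.~V. (1958). Fiducial distributions and Bayes' theorem. \emph{J. Roy. Statist. Soc. Ser. B}, 20:102--107.

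\bibitem[Lov\'asz and Vempala(2007)]{lovasz2007}
Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358.

\bibitem[Lugannani and Rice(1980)]{lugannani1980}
Lugannani, R. and Rice, S. (1980). Saddle point approximation for the distribution of the sum of independent random variables. \emph{Adv. Appl. Probab.}, 12:475--490.

\bibitem[Martin(2023)]{martin2023}
Martin, R. (2023). Fiducial inference viewed through a possibility-theoretic inferential model lens. \emph{Proc. Mach. Learn. Res.}, 215:299--310. arXiv:2303.08630.

\bibitem[Martin(2025)]{martin2025}
Martin, R. (2025). No-prior Bayes reIMagined: probabilistic approximations of possibilistic inferential models. arXiv:2503.19748, version of June 2026.

\bibitem[Martin and Patel(2026)]{martinpatel2026}
Martin, R. and Patel, S.~S. (2026). Probabilistic approximations of possibility measures and fiducial inference for discrete models. arXiv:2611.39950.

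\bibitem[Morris(1982)]{morris1982}
Morris, C.~N. (1982). Natural exponential families with quadratic variance functions. \emph{Ann. Statist.}, 10:65--80.

\bibitem[Pratt(1961)]{pratt1961}
Pratt, J.~W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.}, 56:549--567.

\bibitem[Raner(2026)]{raner2026}
Raner, M. (2026). Efficient inferential models and their fiducial connections. arXiv:2611.32930.

\bibitem[Schweder and Hjort(2016)]{schweder2016}
Schweder, T. and Hjort, N.~L. (2016). \emph{Confidence, Likelihood, Probability}. Cambridge University Press.

\end{thebibliography}

\end{document}
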